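\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\F{{\bf F}}
\def\Pr{{\bf Pr}}
\def\E{\mathbb{E}}
\def\one{{\bf 1}}
\def\MYdef{\mathrel{\stackrel{\rm def}=}}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{Singular $\{\pm1\}$-matrices and the number of threshold functions: an elementary proof of the asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\renewcommand\refname{\centering \sc References}

\maketitle

\begin{abstract}
We give short proofs of the asymptotic formulas for the probability $\mathbb{P}_n$ that a uniformly random $n\times n$ $\{\pm1\}$-matrix is singular and for the number $P(2,n)$ of threshold functions of $n$ variables:
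$$\mathbb{P}_n\thicksim (n-1)^22^{1-n},\qquad P(2,n)\thicksim 2\binom{2^n-1}{n},\qquad n\to\infty.$$
The first is obtained by reducing an integer null vector modulo successive powers of $3$, and it comes with relative error $O(1/n)$. The second needs in addition a first moment estimate for the greatest common divisor of maximal minors. No nets, inverse Littlewood--Offord theorems or earlier singularity bounds are used. Beyond textbook facts, the only quoted result is Schl\"afli's bound for the number of chambers of a hyperplane arrangement.
\end{abstract}

\section{Introduction.}

\begin{df}
A map $f:\{\pm1\}^n\to\{\pm1\}$ is a threshold function if $f^{-1}(1)$ is the set of vertices at which some real affine function $\alpha_0+\alpha_1x_1+\cdots+\alpha_nx_n$ is nonnegative.
\end{df}

A small increase of $\alpha_0$ removes all zeros on the cube without changing $f$. So the number $P(2,n)$ of these maps equals the number of chambers cut out in $\R^{n+1}$ by the hyperplanes orthogonal to the vectors of
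$$E_n\MYdef\{1\}\times\{\pm1\}^n.$$
By a theorem of L.~Schl\"afli \cite{Sch}, $N$ hyperplanes through the origin of $\R^{n+1}$ form at most $2\sum_{i=0}^n\binom{N-1}{i}$ chambers. Thus
\begin{equation}\label{upper}
P(2,n)\le 2\sum_{i=0}^n\binom{2^n-1}{i}=2\binom{2^n-1}{n}\left(1+O(n2^{-n})\right).
\end{equation}
In 1989, Yu.~A.~Zuev \cite{Zue} deduced $\log_2P(2,n)\thicksim n^2$ from A.~M.~Odlyzko's theorem \cite{Odl} on spans of random sign vectors. In 1995, J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} showed that (\ref{upper}) is sharp up to a factor $2^{O(n)}$.

The second subject of the paper is
$$\mathbb{P}_n\MYdef\Pr(\det M=0),$$
where $M$ is an $n\times n$ matrix of independent uniform signs. Koml\'os \cite{Kom} proved that $\mathbb{P}_n\to0$, and the first exponential bound appeared in \cite{KKS}. T.~Tao and V.~Vu \cite{TV} lowered its base to $3/4+o(1)$, and J.~Bourgain, V.~Vu and P.~M.~Wood \cite{BVW} to $1/\sqrt2+o(1)$. In 2018, K.~Tikhomirov \cite{Tik} reached
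$$\mathbb{P}_n=\left(\frac12+o(1)\right)^n.$$
V.~Jain, A.~Sah and M.~Sawhney \cite{JSS} then found the precise asymptotics for finitely supported entries that are not uniform on their support.

In 2020, A.~A.~Irmatov \cite{Irm} stated both formulas of the abstract, with an argument based on the homology of hyperplane arrangements. Unresolved issues in that argument are reported in \cite{Xie}, and we use nothing from it. In 2026, X.~Xie \cite{Xie} proved the formula for $P(2,n)$ with relative error $O(n^{-99})$. That proof relies on \cite{KKS}, on theorems of K.~Maples \cite{Map} and of H.~H.~Nguyen and M.~M.~Wood \cite{NW} about random cokernels, and on inverse Littlewood--Offord theory. Soon afterwards, X.~Hu, Z.~Song and X.~Wu \cite{HSW} proved the formula for $\mathbb{P}_n$ with relative error $O_\varepsilon(n^{-1+\varepsilon})$. They round real normal vectors, classify and count systems of approximate linear relations, and take the estimate for structured vectors from \cite{JSS}.

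Here we prove both formulas by elementary means.

\bigskip
\noindent{\bf Theorem \ref{thmS}}
{\it As $n\to\infty$,}
$$\mathbb{P}_n=(n-1)^22^{1-n}\left(1+O(n^{-1})\right).$$

\noindent{\bf Theorem \ref{thmT}}
{\it As $n\to\infty$,}
$$P(2,n)=2\binom{2^n-1}{n}\left(1+O(n^{-1/3})\right).$$
\medskip

The first error term is slightly better than that of \cite{HSW}, and the second is weaker than that of \cite{Xie}. The paper \cite{HSW} also covers other entry distributions and the least singular value, which we do not consider.

The proof of Theorem \ref{thmS} keeps two earlier ideas. One is Tikhomirov's inversion of randomness: sort normal vectors by the scale at which their concentration becomes too large, and count each class by choosing a vector at random. The other, from \cite{HSW}, is to do this counting with a high moment of a Fourier sum; S.~Gong \cite{Gon} applies it one frequency band at a time. Counting modulo a prime is also an established technique (see \cite{FJLS}). The simplification comes from taking as scales the moduli $3,9,27,\ldots$ Reduction modulo $3^j$ is a homomorphism, so nothing has to be rounded and all relations are exact. Compressible vectors become vectors of small support over $\F_3$, and the count of relations reduces to one greedy argument over $\F_3$ (Lemma \ref{lmSpan}).

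For Theorem \ref{thmT} we follow Xie's reduction. An additional vertex in the span of random sign vectors gives an integer relation, one coefficient of which divides all maximal minors, and a weighted count makes this coefficient typical. Our change is to ignore the prime factors below $\sqrt n$, since few integers are composed of them. For the other primes a crude first moment bound is enough (Lemma \ref{lmGcd}), and the theorems on cokernels are no longer needed.

\section{Function $\rho$ and sign vectors modulo odd numbers.}

Throughout, $n$ is sufficiently large and all implied constants are absolute. A {\it sign} vector or matrix has entries $\pm1$; if it is random, these are independent and uniform. Two sign vectors are {\it parallel} if they are equal or opposite. An integer vector is {\it primitive} if its coordinates have greatest common divisor $1$. We write $|w|$ for the number of nonzero coordinates of a vector $w$ over $\F_3$, and we fix the even integer
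$$k\MYdef2\lfloor n/200\rfloor,\qquad n/200\le k\le n/100.$$

\begin{df}
For $v\in\Z^n$ and a random sign vector $x$, put
$$\rho(v)\MYdef\Pr(x\cdot v=0),\qquad \rho_j(v)\MYdef\Pr(x\cdot v\equiv0\bmod 3^j).$$
We call $v$ dense if more than $n/100$ of its coordinates are prime to $3$.
\end{df}

Clearly $\rho(v)\le\rho_j(v)\le\rho_{j-1}(v)$, and $\rho_j(v)$ depends only on $v$ modulo $3^j$. We start with a standard modular form of the Erd\H os--Littlewood--Offord inequality, proved by the method of G.~Hal\'asz \cite{Hal}.

\begin{lm}\label{lmLO}
Let $q\ge3$ be odd, and let an integer vector $w$ have at least $s\ge1$ coordinates prime to $q$. For a random sign vector $x$ and any integer $a$,
$$\Pr(x\cdot w\equiv a\bmod q)\le\frac1q+\frac1{\sqrt s}.$$
\end{lm}

\proof Let $w_1,\ldots,w_s$ be prime to $q$, so that each map $\xi\mapsto2w_i\xi$ permutes the residues. By Fourier inversion and H\"older's inequality, the probability is at most
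$$\frac1q\sum_{\xi\bmod q}\ \prod_{i=1}^s\left|\cos\frac{2\pi w_i\xi}q\right|
\le\frac1q\sum_{-q/2<\xi<q/2}\cos^s\frac{\pi\xi}q
\le\frac1q+\int_{-\infty}^{\infty}e^{-s\pi^2y^2/2}\,dy.$$
The integral equals $\sqrt{2/(\pi s)}$.
\QED

\begin{lm}\label{lmSparse}
Let $M$ be a random $n\times n$ sign matrix. With probability at least $1-0.4^n$, either two columns of $M$ are parallel, or every primitive $v$ with $Mv=0$ is dense.
\end{lm}

\proof A primitive null vector that is not dense reduces to a null vector $w\in\F_3^n$ with $1\le|w|\le n/100$. The case $|w|=1$ is impossible, and $|w|=2$ gives parallel columns. If $|w|\ge3$, a random row is orthogonal to $w$ with probability $\frac13\left(1+2(-1/2)^{|w|}\right)\le3/8$. There are at most $(200e)^{n/100}$ such $w$, and $(200e)^{1/100}\cdot3/8<0.4$.
\QED

The next lemma says that the span of a few random sign vectors over $\F_3$ very rarely contains many more than $n$ sign vectors. The union bound in its proof goes back to \cite{Odl}. Related deterministic statements over $\R$ are the theorem of A.~Kupavskii and S.~Weltge \cite{KW} and \cite[Theorem 3.1]{HSW}.

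\begin{lm}\label{lmSpan}
Let $Y$ be a random $r\times n$ sign matrix, $1\le r\le k$, and let $L$ be the number of sign vectors in its row space over $\F_3$. Then
$$\E\left[\max(1,L/n)^{2k}\right]\le2.$$
\end{lm}

\proof Let $U$ be the set of $a\in\F_3^r$ for which $aY$ has no zero coordinate, so that $L\le|U|$. Call an $h\times r$ matrix $W$ over $\F_3$ {\it split} if it has invertible $h\times h$ submatrices $W_I$, $W_J$ on two disjoint sets of columns $I$, $J$.

Suppose that $|U|>27^{h-1}n$ for an integer $h\ge1$. We build a split matrix with $h$ rows from $U$, starting with the empty one. Let $W$, $I$, $J$ be constructed with fewer than $h$ rows. The rows of $W$ and the coordinate vectors $e_i$, $i\in I\cup J$, span a space $S$ with at most $27^{h-1}$ elements. As $2r+1\le n$, there is
$$a\in U\setminus\left(S+\{0,\pm e_1,\ldots,\pm e_r\}\right).$$
Every vector in the coset of $a$ modulo the row space of $W$ has at least two nonzero coordinates outside $I\cup J$. This coset contains a vector $a'$ vanishing on $I$ and a vector $a''$ vanishing on $J$. Choose distinct $i,j\notin I\cup J$ with $a'_i\ne0$ and $a''_j\ne0$. Appending the row $a$ to $W$ gives a split matrix with column sets $I\cup\{i\}$ and $J\cup\{j\}$.

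Now fix a split matrix $W$ with $h$ rows, and let $y$ be a column of $Y$. With $\omega=e^{2\pi i/3}$, we have for $z\in\F_3$
$$\one_{z\ne0}=\frac23\sum_{\xi\in\F_3}\left(-\frac12\right)^{|\xi|}\omega^{\xi z},
\qquad \frac{\omega^z+\omega^{-z}}2=\left(-\frac12\right)^{|z|}.$$
Hence the probability that $Wy$ has no zero coordinate equals
\begin{align*}
\left(\frac23\right)^h\sum_{\xi\in\F_3^h}\left(-\frac12\right)^{|\xi|+|\xi W|}
&\le\left(\frac23\right)^h\sum_{\xi\in\F_3^h}2^{-|\xi|}\,2^{-|\xi W_I|}\,2^{-|\xi W_J|}\\
&\le\left(\frac23\right)^h\sum_{\xi\in\F_3^h}8^{-|\xi|}=\left(\frac56\right)^h,
\end{align*}
where we used H\"older's inequality and the invertibility of $W_I$ and $W_J$. The $n$ columns of $Y$ are independent, and there are at most $3^{kh}$ matrices $W$. Therefore
$$\Pr\left(L>27^{h-1}n\right)\le3^{kh}(5/6)^{nh}.$$
Since $3^{7/100}\cdot5/6<0.9$, the expectation in the Lemma is at most
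$$1+\sum_{h\ge1}27^{2kh}\,3^{kh}(5/6)^{nh}\le1+\sum_{h\ge1}0.9^{nh}\le2.$$
\QED

\section{Moments of the increments $\Delta_j$ in terms of linear relations.}

We want to show that $3^j\rho_j(v)$ hardly changes as $j$ grows, until $3^j$ is of order $2^n/n$. Let $m$ be the largest integer with $3^mn\le2^n$. For $1\le j<m$, put
$$\Delta_j(v)\MYdef3^j\rho_j(v)-3^{j-1}\rho_{j-1}(v),\qquad t_j\MYdef\min(j,m-j).$$
In this section a {\it unit} is a residue prime to $3$.

\begin{thm}\label{thmM}
There is an absolute constant $K$ such that, if $t_j\ge K$ and $v$ is uniform in $(\Z/3^j\Z)^n$, then
$$\E\left[\Delta_j(v)^k\right]\le t_j^{-n/10}.$$
\end{thm}

\proof Write $q=3^j$ and $t=t_j$. We have $q\rho_j(v)=\E_x\sum_{u\bmod q}e^{2\pi iu(x\cdot v)/q}$, and the terms with $3\mid u$ add up to $3^{j-1}\rho_{j-1}(v)$. So $\Delta_j(v)$ is the same sum taken over units. Expanding its $k$-th power and averaging over $v$ gives
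\begin{equation}\label{dual}
\E\left[\Delta_j(v)^k\right]=\E[R],
\end{equation}
where $x_1,\ldots,x_k$ are independent random sign vectors of length $n$, and $R$ is the number of relations
$$u_1x_1+\cdots+u_kx_k\equiv0\bmod q$$
in which all coefficients are units.

Let $Q$ be the largest power of $3$ with $Q^3\le t$. Then $Q$ divides $q$, and $Q>t^{1/3}/3$ is large when $K$ is. Take a minimal set $T\subset\{1,\ldots,k\}$ such that every $x_l$ is a combination of the $x_i$, $i\in T$, modulo $Q$. It is nonempty. Put $d=k-|T|$. Minimality gives the following property.

\medskip
\noindent$(*)$ {\it No relation modulo $Q$ among the $x_i$, $i\in T$, has a unit coefficient.}
\medskip

We draw two conclusions from it. First,
\begin{equation}\label{Rbound}
R\le Q^kq^d.
\end{equation}
Indeed, write a nonzero relation modulo $q$ supported on $T$ as $u=3^bu'$, where $b<j$ and $u'$ has a unit coordinate. Then $u'$ is a relation modulo $q/3^b$, so $q/3^b<Q$ by $(*)$. Thus all coordinates of $u$ are multiples of $q/Q$. It follows that the projection of the group of all relations modulo $q$ to the $d$ coordinates outside $T$ has a kernel of size at most $Q^k$. This proves (\ref{Rbound}).

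Second, let $\mathcal{B}_T$ be the event that some combination of the $x_i$, $i\in T$, with at least $Q^2$ unit coefficients is congruent to a sign vector modulo $Q$. Then
\begin{equation}\label{dich}
R>0\quad\Longrightarrow\quad\mathcal{B}_T\ \mbox{ holds or }\ d\ge k/Q^2.
\end{equation}
To see this, write $x_l\equiv\sum_{i\in T}a_{li}x_i\bmod Q$ for $l\notin T$, and substitute these expressions into a relation with unit coefficients. By $(*)$, the number $u_i+\sum_{l\notin T}u_la_{li}$ is divisible by $3$ for each $i\in T$. So for each $i\in T$ some $a_{li}$ is a unit. If $\mathcal{B}_T$ fails, each $l$ supplies at most $Q^2-1$ units, whence $k-d\le d(Q^2-1)$. This proves (\ref{dich}).

We now sum over the possible sets $T$. For a fixed $T$, the event $\mathcal{B}_T$ depends only on the $x_i$, $i\in T$. By Lemma \ref{lmLO}, each coordinate of a given combination with at least $Q^2$ unit coefficients is $\pm1$ modulo $Q$ with probability at most $4/Q$. Hence
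$$\Pr(\mathcal{B}_T)\le Q^k(4/Q)^n.$$
Let $L_T$ be the number of sign vectors in the span of the $x_i$, $i\in T$, over $\F_3$. Given these vectors, the other $d$ vectors all lie in this span with probability $(L_T/2^n)^d$. Also $q/2^n\le3^{-t}/n$, and $d\ge k/Q^2$ implies $td\ge Qk$. From (\ref{Rbound}) and (\ref{dich}) we obtain
\begin{align*}
\E[R]&\le Q^k\sum_T\E\left[\left(3^{-t}L_T/n\right)^d\left(\one_{d\ge k/Q^2}+\one_{\mathcal{B}_T}\right)\right]\\
&\le Q^k\sum_T\E\left[\max(1,L_T/n)^k\left(3^{-Qk}+\one_{\mathcal{B}_T}\right)\right]\\
&\le\sqrt2\,(2Q)^k\left(3^{-Qk}+Q^{k/2}(4/Q)^{n/2}\right).
\end{align*}
The last step is the Cauchy--Schwarz inequality together with Lemma \ref{lmSpan}. Recall that $n/200\le k\le n/100$. If $K$ is large enough, then $3^{-Qk}\le Q^{-n}$ and
$$\E[R]\le\left(4Q^{-0.48}\right)^n\le\left(7t^{-0.16}\right)^n\le t^{-n/10}.$$
By (\ref{dual}), this is the required bound.
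\QED

\section{An upper bound for $\rho$.}

\begin{thm}\label{thmN}
There is an absolute constant $C$ with the following property. If $A$ is a random $(n-1)\times n$ sign matrix, then with probability at least $1-3^{-n}$ every dense $v\in\Z^n$ with $Av=0$ satisfies
$$\rho(v)\le Cn2^{-n}.$$
\end{thm}

\proof Take $K$ in Theorem \ref{thmM} to be an integer so large that $18K^{-0.08}\le1/4$. We consider the indices $K<j\le m-K$. For them $t_j\ge K$, and
$$\sum_jt_j^{-2}\le2\sum_{t\ge K}t^{-2}\le1.$$

Let $v$ be dense. By Lemma \ref{lmLO}, $3^K\rho_K(v)\le1+10\cdot3^K/\sqrt n\le2$. If $\Delta_j(v)\le t_j^{-2}$ for all our indices, then $3^{m-K}\rho_{m-K}(v)\le3$, and so
$$\rho(v)\le3^{K+1-m}\le3^{K+2}n2^{-n}.$$
This is the desired inequality with $C=3^{K+2}$.

Otherwise, let $j$ be the first of our indices with $\Delta_j(v)>t_j^{-2}$, and let $q=3^j$. Then $\rho_j(v)\le\rho_{j-1}(v)\le3/3^{j-1}$. Hence $v$ modulo $q$ belongs to the deterministic set
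$$V_j\MYdef\left\{w\in(\Z/q\Z)^n\mid\Delta_j(w)>t_j^{-2},\ \rho_j(w)\le9/q\right\}.$$
Since $k$ is even, Theorem \ref{thmM} and Markov's inequality give
$$|V_j|\le q^nt_j^{2k-n/10}\le q^nK^{-0.08n}.$$
The rows of $A$ are independent and $q\le2^n$. Therefore
$$\Pr\left(Aw\equiv0\bmod q\ \mbox{ for some }w\in V_j\right)\le|V_j|\left(\frac9q\right)^{n-1}\le\left(18K^{-0.08}\right)^n\le4^{-n}.$$
There are fewer than $n$ indices $j$, and $n4^{-n}\le3^{-n}$.
\QED

\section{Asymptotics of the singularity probability.}

\begin{thm}\label{thmS}
As $n\to\infty$,
$$\mathbb{P}_n=(n-1)^22^{1-n}\left(1+O(n^{-1})\right).$$
\end{thm}

\proof Let $\mathcal{D}$ be the event that $M$ has two parallel rows or two parallel columns. It is a union of $4\binom n2$ events of probability $2^{-n}$, any two of which occur together with probability at most $2\cdot4^{-n}$. By the Bonferroni inequalities,
\begin{equation}\label{trivial}
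\Pr(\mathcal{D})=n(n-1)2^{1-n}+O(n^44^{-n}).
\end{equation}
Let $\mathcal{E}$ be the event that $M$ is singular, $\mathcal{D}$ fails, and all primitive left and right null vectors of $M$ are dense. Lemma \ref{lmSparse}, applied to $M$ and to its transpose, gives
\begin{equation}\label{sandwich}
\Pr(\mathcal{D})\le\mathbb{P}_n\le\Pr(\mathcal{D})+2\cdot0.4^n+\Pr(\mathcal{E}).
\end{equation}

On $\mathcal{E}$ there is a dense left null vector, so each of more than $n/100$ rows lies in the real span of the other rows. The event $\mathcal{E}$ is invariant under row permutations. Writing $x$ for the last row and $A$ for the matrix of the first $n-1$ rows, we get
$$\Pr(\mathcal{E})\le100\,\Pr\left(\mathcal{E}\mbox{ holds and $x$ lies in the row space of }A\right).$$
Choose a primitive $v$ with $Av=0$, depending only on $A$. On the last event $Mv=0$, so $v$ is dense and $x\cdot v=0$. As $x$ is independent of $A$, Theorem \ref{thmN} yields
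\begin{equation}\label{rest}
\Pr(\mathcal{E})\le100\left(3^{-n}+Cn2^{-n}\right).
\end{equation}
It remains to insert (\ref{trivial}) and (\ref{rest}) into (\ref{sandwich}).
\QED

\section{Asymptotics of $P(2,n)$.}

In this section $A$ is a random $(n-1)\times n$ sign matrix, and $g(A)$ is the greatest common divisor of its maximal minors; it is $0$ if the rank of $A$ is less than $n-1$. Every minor has absolute value at most $n^n$. Let $\nu_p(a)$ be the exponent of the prime $p$ in an integer $a\ne0$, and put
$$H(a)\MYdef\sum_{p>\sqrt n}\nu_p(a)\ln p,\qquad H(0)\MYdef0.$$

The next proof uses an idea of Nguyen and Wood \cite{NW}: once a nonsingular square submatrix is exposed, only the primes dividing its determinant matter.

\begin{lm}\label{lmGcd}
We have $\E\left[H(g(A))\right]=O\left(\sqrt n\,\ln^{5/2}n\right)$.
\end{lm}

\proof Put $s=\lfloor n/(10\ln n)\rfloor$. Call a family of integer vectors {\it regular} if any $s$ of them are linearly independent modulo every odd prime. We claim that a family of at most $n$ independent random sign vectors of length $n-1$ is regular with probability $1-O(e^{-n/4})$.

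For odd $p$, a subspace of $\F_p^{n-1}$ of dimension $i$ projects injectively to some $i$ coordinates, and so contains at most $2^i$ sign vectors. Hence $s$ given members of the family are dependent modulo $p$ with probability at most $2^{s-n+1}$. The sum over all choices of $s$ members and all odd primes $p\le n^s$ is at most $n^{2s}2^{s-n+1}=O(e^{-n/4})$. Larger primes add nothing, because $s$ sign vectors independent modulo $3$ have a nonzero $s\times s$ minor of absolute value at most $n^s$. The claim follows.

Write $g=g(A)$. If $g\ne0$, let $v$ be the primitive null vector of $A$, which is unique up to sign, and put
$$H_i\MYdef\sum_{p>\sqrt n,\ p\,\nmid\,v_i}\nu_p(g)\ln p,\qquad i=1,\ldots,n.$$
If $g=0$, put $H_i=0$. In all cases $H_i\le H(g)\le n\ln n$. When the columns of $A$ form a regular family, each odd prime fails to divide more than $s$ coordinates of $v$, so $sH(g)\le H_1+\cdots+H_n$. By the symmetry of the columns,
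\begin{equation}\label{colsym}
\E[H(g)]\le\frac ns\,\E[H_n]+o(1).
\end{equation}

Let $c$ be the last column of $A$, and condition on the square matrix $B$ formed by the other columns. If $\det B=0$, then $g=0$ or $v_n=0$, and so $H_n=0$. Suppose that $\det B\ne0$ and that the rows of $B$ form a regular family. For each prime $p>\sqrt n$ dividing $\det B$, fix a nonzero row vector $w_p$ over $\F_p$ with $w_pB=0$. It has more than $s$ nonzero coordinates. Over $\F_p$ we have $0=w_pAv=(w_p\cdot c)v_n$, so $p\nmid v_n$ forces $w_p\cdot c=0$. Since $g$ divides $\det B$, Lemma \ref{lmLO} gives
$$\E[H_n\mid B]\le\sum_{p>\sqrt n}\nu_p(\det B)\ln p\left(\frac1p+\frac1{\sqrt s}\right)\le\frac{2n\ln n}{\sqrt s}.$$
The matrices $B$ whose rows are not regular contribute $o(1)$ to $\E[H_n]$. Now (\ref{colsym}) gives the Lemma.
\QED

Let $\mathcal{M}$ be the set of $n\times n$ sign matrices of rank $n-1$ without parallel rows. Each $M\in\mathcal{M}$ has a primitive row vector $u=u(M)$ with $uM=0$, unique up to sign. The adjugate of $M$ is nonzero, and each of its rows is an integer multiple of $u$. Consequently $|u_i|\le n^n$ for all $i$, and
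\begin{equation}\label{divides}
u_n\ \mbox{ divides every maximal minor of the first $n-1$ rows of }M.
\end{equation}

\begin{lm}\label{lmHeight}
Let $\mathcal{M}_0$ be the set of $M\in\mathcal{M}$ with $H(u_1)+\cdots+H(u_n)\le n^2/4$. Then $|\mathcal{M}_0|=O\left(0.4^n\,2^{n^2}\right)$.
\end{lm}

\proof Let $M$ be a random sign matrix. Apply Lemma \ref{lmSparse} to its transpose, and Theorem \ref{thmN} to the first $n-1$ rows of the transpose. They show that the event that $M\in\mathcal{M}$ and $\rho(u(M))>Cn2^{-n}$ has probability at most $0.4^n+3^{-n}$.

Next we count the possible vectors $u(M)$, $M\in\mathcal{M}_0$. Write $u_i=a_ib_i$, where $b_i=e^{H(u_i)}$ is a positive integer. The integer $a_i$ is zero or has no prime factor above $\sqrt n$, and $|a_i|\le n^n$. So it takes at most $1+2(1+n\log_2n)^{\sqrt n}=e^{o(n)}$ values. As $b_1\cdots b_n\le e^{n^2/4}$, the number of choices for $(b_1,\ldots,b_n)$ is at most
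$$\sum_{b_1,\ldots,b_n\ge1}\left(\frac{e^{n^2/4}}{b_1\cdots b_n}\right)^2\le2^ne^{n^2/2}.$$
A fixed $u$ with $\rho(u)\le Cn2^{-n}$ satisfies $uM=0$ with probability at most $(Cn)^n2^{-n^2}$. The sum over all such candidates is at most $e^{(1/2-\ln2+o(1))n^2}$, which is $o(0.4^n)$.
\QED

The following theorem is due to Xie \cite{Xie}, with a better error term. The weights $1/N$ in the proof are taken from that paper.

\begin{thm}\label{thmV}
With probability $1-O(n^{-1/3})$, the rows of $A$ are linearly independent and their real span contains no sign vectors except the rows and their negatives.
\end{thm}

\proof The rows are dependent with probability at most $\mathbb{P}_{n-1}$, which is exponentially small by Theorem \ref{thmS}. For a sign matrix $X$ with $n$ columns and rank $n-1$, let $N(X)$ be the number of sign vectors in its real row space minus $2(n-1)$. Let $\mathcal{F}$ be the set of matrices $A$ of rank $n-1$ with $N(A)>0$.

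A matrix $A\in\mathcal{F}$ can be completed by a last row to a matrix $M\in\mathcal{M}$ in exactly $N(A)$ ways, and then $N(M)=N(A)$. Also $N(M)\ge2$ for all $M\in\mathcal{M}$. Therefore
$$|\mathcal{F}|\le\sum_{M\in\mathcal{M}}\frac1{N(M)}
\le|\mathcal{M}_0|+\frac4{n^2}\sum_{M\in\mathcal{M}}\sum_{i=1}^n\frac{H(u_i)}{N(M)}
=|\mathcal{M}_0|+\frac4n\sum_{M\in\mathcal{M}}\frac{H(u_n)}{N(M)}.$$
The equality holds because row permutations preserve $\mathcal{M}$ and $N$ and permute the coordinates of $u$. In a nonzero term of the last sum $u_n\ne0$, so the first $n-1$ rows of $M$ form a matrix $A\in\mathcal{F}$. By (\ref{divides}), $H(u_n)\le H(g(A))$. Thus the last sum is at most $\sum_{A\in\mathcal{F}}H(g(A))$. Dividing by $2^{n(n-1)}$ and using Lemmas \ref{lmGcd} and \ref{lmHeight}, we find
$$\Pr(A\in\mathcal{F})\le O(0.8^n)+\frac4n\,\E\left[H(g(A))\right]=O\left(n^{-1/2}\ln^{5/2}n\right)=O(n^{-1/3}).$$
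\QED

The passage from such a statement to threshold functions is classical (see \cite{Zue}, \cite{KKS}, \cite{Xie}). We include it for completeness.

\begin{thm}\label{thmT}
As $n\to\infty$,
$$P(2,n)=2\binom{2^n-1}{n}\left(1+O(n^{-1/3})\right).$$
\end{thm}

\proof In view of (\ref{upper}), only a lower bound is needed. Fix $y_0\in E_n$. Call an $n$-element set $S\subset E_n\setminus\{y_0\}$ {\it good} if it is linearly independent and its span meets $E_n$ only in $S$. Apply Theorem \ref{thmV} in dimension $n+1$, and multiply each row by its first entry. This produces $n$ independent uniform elements of $E_n$, among which $y_0$ occurs with probability at most $n2^{-n}$. So the number $G$ of good sets satisfies
\begin{equation}\label{good}
G\ge\left(1-O(n^{-1/3})\right)\frac{2^{n^2}}{n!}\ge\left(1-O(n^{-1/3})\right)\binom{2^n-1}{n}.
\end{equation}

The hyperplanes $y\cdot z=0$, $y\in E_n\setminus\{y_0\}$, divide the affine space
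$$\Pi\MYdef\{z\in\R^{n+1}\mid y_0\cdot z=1\}$$
into open regions. If $S$ is good, then $S\cup\{y_0\}$ is a basis, so the functions $y\cdot z$, $y\in S$, are affine coordinates on $\Pi$. Their origin $z_S$ lies on none of the other hyperplanes, and hence determines $S$.

Choose one generic linear function $\ell$, so that for every good $S$ we have on $\Pi$
$$\ell(z)=\ell(z_S)+\sum_{y\in S}c_{S,y}\,(y\cdot z)\qquad\mbox{with all }c_{S,y}\ne0.$$
The orthant defined by $c_{S,y}(y\cdot z)>0$, $y\in S$, contains a region with $z_S$ in its closure, and $z_S$ is the only minimum point of $\ell$ on this closure. Thus different good sets give different regions. These regions define $G$ distinct threshold functions with value $1$ at the vertex corresponding to $y_0$, and their negatives are $G$ further threshold functions. So $P(2,n)\ge2G$, and (\ref{good}) completes the proof.
\QED

\begin{thebibliography}{99}

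\bibitem{BVW} J.~Bourgain, V.~H.~Vu, P.~M.~Wood, {\it On the singularity probability of discrete random matrices}, J. Funct. Anal. {\bf 258} (2010), 559--603.

\bibitem{FJLS} A.~Ferber, V.~Jain, K.~Luh, W.~Samotij, {\it On the counting problem in inverse Littlewood--Offord theory}, J. London Math. Soc. {\bf 103} (2021), 1333--1362.

\bibitem{Gon} S.~Gong, {\it The Spielman--Teng bound with the optimal exponential rate}, arXiv:2612.05941 (2026).

\bibitem{Hal} G.~Hal\'asz, {\it Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. {\bf 8} (1977), 197--211.

\bibitem{HSW} X.~Hu, Z.~Song, X.~Wu, {\it Sharp singularity asymptotics for discrete random matrices}, arXiv:2609.39463 (2026).

\bibitem{Irm} A.~A.~Irmatov, {\it Singularity of $\{\pm1\}$-matrices and asymptotics of the number of threshold functions}, arXiv:2004.03400 (2020).

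\bibitem{JSS} V.~Jain, A.~Sah, M.~Sawhney, {\it Singularity of discrete random matrices}, Geom. Funct. Anal. {\bf 31} (2021), 1160--1218.

\bibitem{KKS} J.~Kahn, J.~Koml\'os, E.~Szemer\'edi, {\it On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. {\bf 8} (1995), 223--240.

\bibitem{Kom} J.~Koml\'os, {\it On the determinant of $(0,1)$ matrices}, Studia Sci. Math. Hungar. {\bf 2} (1967), 7--21.

\bibitem{KW} A.~Kupavskii, S.~Weltge, {\it Binary scalar products}, J. Combin. Theory Ser. B {\bf 156} (2022), 18--30.

\bibitem{Map} K.~Maples, {\it Cokernels of random matrices satisfy the Cohen--Lenstra heuristics}, arXiv:1301.1239 (2013).

\bibitem{NW} H.~H.~Nguyen, M.~M.~Wood, {\it Random integral matrices: universality of surjectivity and the cokernel}, Invent. Math. {\bf 228} (2022), 1--76.

\bibitem{Odl} A.~M.~Odlyzko, {\it On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A {\bf 47} (1988), 124--133.

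\bibitem{Sch} L.~Schl\"afli, {\it Gesammelte mathematische Abhandlungen}, Band I, Birkh\"auser, Basel, 1950.

\bibitem{TV} T.~Tao, V.~Vu, {\it On the singularity probability of random Bernoulli matrices}, J. Amer. Math. Soc. {\bf 20} (2007), 603--628.

\bibitem{Tik} K.~Tikhomirov, {\it Singularity of random Bernoulli matrices}, Ann. of Math. (2) {\bf 191} (2020), 593--634.

\bibitem{Xie} X.~Xie, {\it Boolean threshold functions, neuron capacity, and memory retrieval}, arXiv:2609.29756 (2026).

\bibitem{Zue} Yu.~A.~Zuev, {\it Asymptotics of the logarithm of the number of threshold functions of the algebra of logic}, Soviet Math. Dokl. {\bf 39} (1989), 512--513.

\end{thebibliography}

\end{document}
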